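# On the Hidden Discount Factor of Natural Actor-Critic with a Sampled Two-layer Critic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The natural actor-critic algorithm NAC2L trains a two-layer ReLU critic by convex programming over $m$ randomly sampled activation patterns. Existing theory treats the effect of this sampling as an unspecified additive error. We determine the effect exactly for Markov decision processes (MDPs) with $n$ state-action pairs and random features in dimension $d\to\infty$. With uniform regression weights and too few patterns, the actor follows exact natural policy gradient for the discount factor $p\gamma$ in place of $\gamma$. Here $p=md/n$ if each pattern carries two neurons, and $p=\frac{\pi^3}{3(\pi-2)}\frac{md^3}{n^3}$ if it carries one. The actor can therefore approach the worst policy even with unlimited data. For the one-neuron critic we also find the limit under on-policy weights. Finally, we show that rescaling the Bellman targets restores the correct discount factor for every fixed $p\in(0,1)$. The resulting global guarantee has no critic approximation term, although the critic's fitting error does not vanish.

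## 1 Introduction

**Motivation.** Gaur, Bedi, Wang and Aggarwal (2023) proposed NAC2L, which fits its critic through the convex reformulation of Pilanci and Ergen (2020). The full convex program is too large to solve, so each critic update draws $m$ new Gaussian vectors, called gates, and keeps only their activation patterns. The cost of this step is assumed to be a small constant $\epsilon_{|\tilde D|}$, which is added to the final bound. When the sampled patterns cannot fit the Bellman targets, this constant is of order one and the bound says little.

**Challenges.** An upper bound on the critic's error cannot show where the actor goes. For that we need the direction of the error. With one neuron per pattern, each fit is a nonlinear projection onto a sum of thin random cones. All these cones are cut out by the same features, and the error of each fit enters the targets of the next.

**Approach.** We study a high-dimensional model in which the fitted critic splits into a deterministic part and a noise part. The noise does not vanish, but it is asymptotically orthogonal to the actor's score functions. This lets us answer the following question:

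> *When too few activation patterns are sampled to fit the critic, which policy does the actor learn?*

**Contributions.**

- We identify the deterministic part of the critic (Theorem 1). With uniform weights it is the action value for discount $p\gamma$, up to scale and an additive constant.
- We show that the actor solves this discounted problem in place of the given one (Theorem 2). In a simple example it learns the worst policy.
- We correct the targets so that the actor follows the true natural policy gradient, without adding a single pattern.

## 2 Related Works

**Actor-critic with neural critics.** Ganesh et al. (2025) improved the sample complexity of neural actor-critic to $\tilde O(\epsilon^{-2})$, up to a critic approximation error. For convex classes, van der Laan and Kallus (2026) bound the error of fitted evaluation by the approximation error of the value function alone. These terms are of order one in our regime. Our model is narrower than theirs, but it gives the exact limit and a guarantee without such a term.

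**Random subspaces.** Ghavamzadeh et al. (2010) and Brellmann et al. (2024) analyze least-squares temporal difference learning with one fixed set of random features. Projection onto a sub-Gaussian random subspace acts on average as a ridge penalty (Dereziński et al., 2020), and penalizing a critic's output is equivalent to lowering its discount (Amit et al., 2020). These facts suggest our two-neuron formula. They do not cover redrawn gates on shared features, and the one-neuron class is not a subspace. Our correction adapts the standard rescaling that makes a random projection unbiased.

**Sampled activation patterns.** Mishkin et al. (2022) introduced cone decompositions, and Kim and Pilanci (2024) bounded the optimality gap of sampled programs for $n\asymp d$. Our one-neuron class is the initial basin of Safran and Shamir (2016), also studied by Karhadkar et al. (2023). They ask when it contains a global minimum. We need its best element when it does not. Our calculation for a single cone follows the perceptron analyses of Gardner (1988) and Stojnic (2013). Kim and Pilanci also apply Gaussian comparison to these cones.

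| Reference | Critic | Effect of limited capacity |
|---|---|---|
| Gaur et al. (2023) | Sampled convex program | Additive error term |
| Ganesh et al. (2025) | Neural network | Additive error term |
| This work | Sampled convex program, random features | Exact limit, removed by rescaling |

## 3 Problem Setup

Consider a finite MDP with $n$ state-action pairs, rewards $r\in[0,1]^n$ and discount $\gamma\in(0,1)$. A policy $\pi_\lambda$ induces a stochastic matrix $P_\lambda$ on pairs. For any discount $\gamma'$, its action value is $Q^\lambda_{\gamma'}=\sum_{t\ge0}(\gamma'P_\lambda)^tr$. Its value from a fixed initial distribution is $V^\lambda_{\gamma'}$.

The actor uses a sampling distribution $\zeta_\lambda(s,a)=\zeta_\lambda(s)\pi_\lambda(a|s)$. Given a critic $Q\in\mathbb R^n$, its natural gradient direction is
$$u(\lambda,Q)=F_\lambda^{-1}\,\mathbb E_{\zeta_\lambda}[Q\,\nabla\log\pi_\lambda],\qquad F_\lambda=\mathbb E_{\zeta_\lambda}[\nabla\log\pi_\lambda\nabla\log\pi_\lambda^\top].$$
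Adding a constant to $Q$ does not change this direction.

Pair $j$ has a feature vector $x_j\in\mathbb R^d$, and $X$ is the matrix with these rows. The critic's regression gives pair $j$ the weight $w_j$, and $W=\operatorname{diag}(w)$. Uniform sampling gives $w_j=1$, and on-policy sampling gives $w_j=n\zeta_\lambda(j)$. To isolate the effect of the gates, we compute all expectations and regressions exactly.

## 4 Proposed Approach

### 4.1 The Sampled Convex Programs

Let $\sigma$ be the ReLU. For a gate $g$, put
$$S(g)=\operatorname{diag}(\operatorname{sign}(Xg)),\qquad \mathcal K(g)=\{v:S(g)Xv\ge0\}.$$
For independent gates $g_1,\dots,g_m\sim N(0,I_d)$, put $D_i=(I+S(g_i))/2$.

Gaur et al. fit $\sum_iD_iXu_i$ and then write each $u_i$ as a difference of two elements of $\mathcal K(g_i)$, one of which must be zero. Such a decomposition need not exist, and we treat both ways of resolving this.

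Dropping the requirement that one element be zero gives the *two-neuron class*
$$\mathcal C_2=\Big\{\sum_iD_iXu_i:u_i\in\mathbb R^d\Big\}.$$
Imposing it during the optimization, as their Appendix B does, gives
$$\mathcal C_{\rm free}=\Big\{\sum_is_i\sigma(Xv_i):v_i\in\mathcal K(g_i),\ s_i=\pm1\Big\}.$$
We fix $s_i=(-1)^i$ to obtain a convex cone, the *one-neuron class* $\mathcal C_1$. Lemma 10 shows that optimizing the signs would not lower the limiting loss.

For the chosen class, $\operatorname{Fit}(y)$ is the element $f$ minimizing $\|y-f\|_W^2=(y-f)^\top W(y-f)$. We impose no norm constraint on the parameters.

### 4.2 NAC2L and Its Correction

Let $p$ be as in Assumption 3 below. Define $\kappa>0$ and $B=\operatorname{diag}(b)$ by
$$b_j=\frac{w_j}{w_j+\kappa},\qquad \frac1n\sum_jb_j=p.$$
Let $\Pi_1=I-\mathbf1\mathbf1^\top/n$.

**Algorithm 1.** Start from $\lambda_0=0$. For $k=0,\dots,K-1$:

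1. Set $Q_0=0$ and $P=P_{\lambda_k}$.
2. For $t=1,\dots,J$, draw $m$ new gates and set $Q_t=\operatorname{Fit}\big(\Lambda(r+\gamma PQ_{t-1})\big)$.
3. Set $\lambda_{k+1}=\lambda_k+\eta\,u(\lambda_k,Q_J)$.

NAC2L uses $\Lambda=I$. The *corrected* algorithm uses $\Lambda=B^{-1}\Pi_1$. With uniform weights, the correction centers the targets and divides them by $p$. Its nominal discount $\gamma/p$ may exceed one.

## 5 Convergence Analysis

### 5.1 Assumptions

We consider a deterministic sequence of MDPs indexed by $d\to\infty$. Constants do not depend on $d$.

**Assumption 1.** The $x_j$ are independent and uniform on the unit sphere, and $d^{1+\epsilon}\le n\le d^{3/2-\epsilon}$ for some $\epsilon>0$.

The features are drawn once and kept for the whole run.

**Assumption 2.** The column sums of $P$ are at most $C$, and $1/C\le w_j\le C$.

This is a one-step concentrability condition. It allows deterministic transitions and requires no mixing.

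**Assumption 3.** For some $p\in(0,1)$, one of the following holds.

- The class is $\mathcal C_1$ and $\dfrac{\pi^3}{3(\pi-2)}\dfrac{md^3}{n^3}\to p$.
- The class is $\mathcal C_2$, the weights are uniform, and $md/n\to p$.

Gaur et al. suggest taking $m\asymp d$. For the one-neuron class, that choice enters this regime at $n\asymp d^{4/3}$.

**Assumption 4.** The dimension of $\lambda$ is fixed. On each bounded set of parameters, uniformly in $d$, Assumption 2 holds, $F_\lambda^{-1}$ is bounded, and the entries of $\nabla\log\pi_\lambda$, $n\zeta_\lambda$ and $w$ are bounded and Lipschitz in $\lambda$.

These conditions are local, so they allow softmax policies.

### 5.2 Main Result

Define the linear map
$$My=By+\bar y\,(I-B)\mathbf1,\qquad \bar y=\frac{b\cdot y}{b\cdot\mathbf1}.$$

**Theorem 1.** *Suppose Assumptions 1–3 hold, and run the inner loop for a fixed policy. Let $q_0=0$ and $q_t=M\Lambda(r+\gamma Pq_{t-1})$. For every fixed $J$ and deterministic $\mu\in[-1,1]^n$,*
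$$\frac1n\,\mu\cdot(Q_J-q_J)\to0\quad\text{in probability}.$$
*Up to additive constants,*
$$q_J=p\sum_{t<J}(p\gamma P)^tr\quad\text{for NAC2L with uniform weights},\tag{1}$$
$$q_J=\sum_{t<J}(\gamma P)^tr\quad\text{for the corrected algorithm}.\tag{2}$$

Under on-policy weights, the one-neuron NAC2L critic thus acts as if the return at pair $j$ were replaced by a common average with probability $\kappa/(w_j+\kappa)$. Rarely visited pairs are cut off most often.

**Theorem 2.** *Suppose Assumptions 1–4 hold. Put $(\gamma',\eta')=(p\gamma,p\eta)$ for NAC2L with uniform weights, and $(\gamma',\eta')=(\gamma,\eta)$ for the corrected algorithm. Let*
$$\bar\lambda_0=0,\qquad\bar\lambda_{k+1}=\bar\lambda_k+\eta'\,u(\bar\lambda_k,Q^{\bar\lambda_k}_{\gamma'})$$
*be the iterates with an exact critic for discount $\gamma'$. For all $K$ and $\delta>0$ there is $J_0$ such that, for every fixed $J\ge J_0$,*
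$$\Pr\Big(\max_{k\le K}\|\lambda_k-\bar\lambda_k\|>\delta\Big)\to0.$$

Guarantees for an exact critic now carry over. Suppose $\pi_0$ is uniform on the action set $\mathcal A$, $\log\pi_\lambda$ is $\beta$-smooth, and the exact directions $u_k$ have norm at most $U$. Let $\epsilon_{\rm bias}$ bound $\mathbb E[A^{\bar\lambda_k}_{\gamma'}-u_k\cdot\nabla\log\pi_{\bar\lambda_k}]$, where $A$ is the advantage and the expectation is over the discounted visitation distribution of a $\gamma'$-optimal policy. The regret lemma of Agarwal et al. (2021) states that
$$\min_{k<K}\big(V^*_{\gamma'}-V^{\bar\lambda_k}_{\gamma'}\big)\le\frac1{1-\gamma'}\Big(\frac{\log|\mathcal A|}{\eta'K}+\frac{\eta'\beta U^2}2+\epsilon_{\rm bias}\Big).\tag{3}$$
By Theorem 2, Algorithm 1 satisfies (3) up to an arbitrarily small error, with probability tending to one.

No critic term appears in (3), although the fits are poor. Indeed, with uniform weights the first fit of NAC2L satisfies
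$$\tfrac1n\|r-Q_1\|^2=\tfrac1n\,r\cdot(r-Q_1)=\tfrac{1-p}n\|\Pi_1r\|^2+o_P(1).$$

**Example.** Take $n/6$ copies of an MDP with states $0,1,2$ and two actions, and choose $c\in(p\gamma,\gamma)$. At state 0, *take* pays $c$ and leads to state 1, while *wait* pays 0 and leads to state 2. Under either action, state 1 pays 0, state 2 pays 1, and both return to state 0.

Let $\lambda$ be the common logit of *wait* at state 0, and let $\zeta_\lambda(s)$ and $w$ be uniform. Then $u(\lambda,Q^\lambda_{\gamma'})=\gamma'-c$ and $\epsilon_{\rm bias}=0$. In the limit $d\to\infty$, NAC2L has $\lambda_k=-kp\eta(c-p\gamma)$ and approaches the worst policy. The corrected algorithm has $\lambda_k=k\eta(\gamma-c)$ and approaches the optimal one.

## 6 Proof Sketch of Theorem 1

Complete proofs are in the appendices.

**Two neurons per pattern.** The fit is a projection $H$ of rank about $pn$. Projections from two independent gate sets satisfy $\operatorname{tr}(H_1H_2)\approx p^2n$. Together with exchangeability of the features, this shows that $H$ acts as $M$ against any fixed test vector.

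**One neuron per pattern.** A neuron can move an angle of about $(\pi/\sqrt3)\,d/n$ along a typical direction without changing its pattern. The unmoved neurons add up to a noise vector $z$, and their moves can add a further vector of length $\sqrt p\,\|z\|$. The class therefore behaves like a circular cone with axis $z$. Projecting $y$ onto this cone gives $My$ plus a multiple of $(I-B)z$. This explicit form lets us iterate.

## 7 Conclusions

In our model, sampling too few activation patterns shortens the horizon of NAC2L by an explicit amount. Rescaling the targets undoes this, so the actor can be correct while the critic fits poorly.

**Limitations.** The features are random, the actor has fixed dimension, and $J,K$ are fixed as $d\to\infty$. We give no finite-sample rates, and the noise in the corrected critic may grow with $J$. Nonuniform weights are treated only for the one-neuron class.

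## References

- Agarwal, Kakade, Lee, Mahajan (2021). On the theory of policy gradient methods. *JMLR* 22.
- Amit, Meir, Ciosek (2020). Discount factor as a regularizer in reinforcement learning. *ICML*.
- Bai, Zhou (2008). Large sample covariance matrices without independence structures in columns. *Statistica Sinica* 18.
- Brellmann, Berthier, Filliat, Frehse (2024). On double descent in reinforcement learning with LSTD and random features. *ICLR*.
- Dereziński, Liang, Liao, Mahoney (2020). Precise expressions for random projections. *NeurIPS*.
- Ganesh, Chen, Mondal, Aggarwal (2025). Order-optimal global convergence for actor-critic with general policy and neural critic parametrization. *UAI*.
- Gardner (1988). The space of interactions in neural network models. *J. Phys. A* 21.
- Gaur, Bedi, Wang, Aggarwal (2023). On the global convergence of natural actor-critic with two-layer neural network parametrization. arXiv.
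- Ghavamzadeh, Lazaric, Maillard, Munos (2010). LSTD with random projections. *NeurIPS*.
- Karhadkar, Murray, Tseran, Montúfar (2023). Mildly overparameterized ReLU networks have a favorable loss landscape. arXiv:2305.19510.
- Kim, Pilanci (2024). Convex relaxations of ReLU neural networks approximate global optima in polynomial time. *ICML*.
- Mishkin, Sahiner, Pilanci (2022). Fast convex optimization for two-layer ReLU networks. *ICML*.
- Pilanci, Ergen (2020). Neural networks are convex regularizers. *ICML*.
- Safran, Shamir (2016). On the quality of the initial basin in overspecified neural networks. *ICML*.
- Stojnic (2013). Another look at the Gardner problem. arXiv.
- Thrampoulidis, Oymak, Hassibi (2015). Regularized linear regression: a precise analysis of the estimation error. *COLT*.
- Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
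- van der Laan, Kallus (2026). Fitted Q-evaluation without Bellman completeness via occupancy weighting. arXiv:2512.23805.
- Vershynin (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*.

## Appendix A. Supplementary Lemmas and Definitions

We write "w.h.p." for probability tending to one, and $\tilde O$ hides logarithms. Matrix norms are operator norms unless marked otherwise. A subscript $T$ selects rows. This appendix concerns the one-neuron class. Put
$$\alpha=\frac nd,\quad\rho=\frac{\sqrt d}\alpha,\quad\omega=\frac\pi{\sqrt3},\quad\varsigma^2=1-\frac2\pi,\quad\tau_*=\log^2d,\quad k_0=\lfloor d/\tau_*\rfloor.$$
Then $m\asymp\alpha^3$, $(m+d)\log n=o(n)$, and
$$m\omega\rho=(\sqrt p+o(1))\,\varsigma\sqrt{mn}.\tag{4}$$
With $x$ uniform on the sphere, define
$$\phi_i(x)=\frac{|x\cdot g_i|-\mathbb E_x|x\cdot g_i|}\varsigma,\qquad\Phi_{ji}=\phi_i(x_j),\qquad\theta_\mu(g)=X^\top S(g)\mu.$$
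The short moves that preserve a pattern, and their support function, are
$$\Xi(g)=\{\xi\perp g:g+\xi\in\mathcal K(g),\ \|\xi\|\le6\rho\},\qquad h_g(\theta)=\rho^{-1}\max_{\xi\in\Xi(g)}|\xi\cdot\theta|.$$

Besides standard scalar and Gaussian concentration, we use three published results.

**(F1)** (Tropp, 2012.) Consider a sum of independent positive semidefinite $N\times N$ matrices, each of norm at most $R$, whose mean has bounded norm. If $R\log N\to0$, the sum is within $o_P(1)$ of its mean.

**(F2)** (Vershynin, 2012, Theorem 5.62.) Let $A_1,\dots,A_n$ be independent unit vectors in dimension at least $n$, with second moments proportional to the identity. Their Gram matrix $\Gamma$ satisfies
$$\mathbb E\|\Gamma-I\|\le C\Big(\log n\;\mathbb E\max_j\sum_{l\ne j}\Gamma_{jl}^2\Big)^{1/2}.$$

**(F3)** (Gordon's comparison; Thrampoulidis et al., 2015.) Let $G,Z,Z'$ have independent standard Gaussian entries, let $\mathcal U,\mathcal V$ be compact, and let $\tau$ be fixed. Put
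$$Y=\min_{u\in\mathcal U}\max_{\nu\in\mathcal V}\nu\cdot(Gu-\tau),\qquad Y'=\min_{u\in\mathcal U}\max_{\nu\in\mathcal V}\big[\nu\cdot(\|u\|Z-\tau)+\|\nu\|Z'\cdot u\big].$$
Then $\Pr(Y<c)\le2\Pr(Y'\le c)$. If both sets are convex, also $\Pr(Y>c)\le2\Pr(Y'\ge c)$.

**Lemma 1.** *The following hold for any $O(m)$ independent gates.*

(a) *W.h.p. $\|X\|\le2\sqrt\alpha$, and $\|X_T\|\le2$ whenever $|T|\le k_0$.*

(b) *Let $g,g'$ be jointly Gaussian gates with cross-covariance $\varrho I$, where $0\le\varrho\le1$. Uniformly over unit $\mu\perp\mathbf1$,*
$$\mathbb E[\theta_\mu(g)\cdot\theta_\mu(g')\mid X]=\tfrac2\pi\arcsin\varrho+o_P(1),\qquad\mathbb E[(\mu\cdot|Xg|)^2\mid X]\le1+o_P(1).$$

(c) *Given the gates, $(\phi_i(x))_i$ has covariance $I+o_P(1)$. If $Z=[\mathbf1,\sqrt dX,\Phi]$ and $0\preceq B'\preceq I$ is deterministic and diagonal, then $Z^\top B'Z/n=(\operatorname{tr}B'/n)I+o_P(1)$.*

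(d) *$\max_{|T|\le k_0}\|\Phi_T\|=o_P(\sqrt n)$.*

*Proof.* (a) Apply the Gaussian bound on the largest singular value and a union bound over $T$, using $k_0\log n=o(d)$.

(b) Apply (F2) to the normalized matrices $x_jx_j^\top-I/d$, which are isotropic among traceless symmetric matrices. Since $|x_j\cdot x_l|=\tilde O(d^{-1/2})$ for $j\ne l$, the entrywise powers satisfy
$$(XX^\top)^{\circ2}=I+\mathbf1\mathbf1^\top/d+o_P(1),\qquad\sup_{k\ge2}\|(XX^\top)^{\circ2k}-I\|=o_P(1).\tag{5}$$
The second estimate follows by bounding row sums.

The first expectation in (b) is the quadratic form of the kernel $\frac2\pi t\arcsin(\varrho t)$ at $t=x_j\cdot x_l$. This is a series in $t^2$ with nonnegative coefficients, so (5) applies. The function $\mu\cdot|Xg|$ has mean zero and gradient $\theta_\mu(g)$, so the Gaussian Poincaré inequality gives the second claim.

(c) For unit vectors $e,e'$,
$$d\,\mathbb E_x|x\cdot e||x\cdot e'|=\tfrac2\pi+\sum_{k\ge1}\beta_k(e\cdot e')^{2k},\qquad d\,(\mathbb E_x|x\cdot e|)^2=\tfrac2\pi+\tfrac1{\pi d}+O(d^{-2}),$$
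where $\beta_k\ge0$, $\beta_1=1/\pi$ and $\sum\beta_k=\varsigma^2$. Apply (5) to the normalized gates. The multiples of $\mathbf1\mathbf1^\top$ cancel up to norm $O(m/d^2)$, and $\|g_i\|^2/d\to1$ uniformly. This gives the covariance. By centering and parity, each row of $Z$ has second moment $I+o_P(1)$. Its squared norm is $O(m+d)$, so (F1) applies.

(d) Given $X$, the columns of $\Phi_T$ are independent, centered, $O(1)$-Lipschitz functions of the gates. A net argument and a union bound give $\|\Phi_T\|=O(\sqrt m+\sqrt{k_0\log n})$ for all $T$. ∎

For a set $I$ of gates with fixed signs, its *noise vector* is $z=(|I|n)^{-1/2}\sum_{i\in I}s_i\Phi_{\cdot i}$. Call $v$ *tame* if
$$v=q+\sum_kA_kz_k,$$
where:

- the sum has boundedly many terms, and the $z_k$ come from disjoint sets of $O(m)$ gates;
- $q$ is deterministic with $\|q\|_\infty=O(n^{-1/2})$;
- the $A_k$ are deterministic with bounded absolute row and column sums.

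**Lemma 2.** *A tame $v$ satisfies, for deterministic $\mu$,*
$$\|v\|_\infty=O_P\big(\sqrt{\log n/n}\big),\qquad\mu\cdot(v-q)=O_P(\|\mu\|/\sqrt n),\qquad\|X^\top v\|=O_P(1),$$
$$\|v\|^2=\|q\|^2+\tfrac1n\textstyle\sum_k\|A_k\|_F^2+o_P(1).$$

*Proof.* Given $X$, each $\sqrt n\,z_{kj}$ is a normalized sum of independent centered sub-Gaussian variables. This gives the first bound.

Given the gates, the vectors $(\sqrt n\,z_{kj})_k$ are independent over $j$ and centered, with covariance $I+o_P(1)$ and fourth moments $O_P(1)$. Chebyshev's inequality gives the second and fourth statements.

Replacing any $x_j$ by $-x_j$ leaves $v$ unchanged. Hence $\mathbb E\|X^\top v\|^2=\mathbb E\|v\|^2=O(1)$. ∎

Write $x_j=a_j/\|a_j\|$ with $a_j$ standard Gaussian. For a gate $g$, let $\Pi_g$ project onto $g^\perp$, and put
$$\tau_j=\alpha|a_j\cdot g|/\|g\|,\qquad a_j'=-S_{jj}(g)\Pi_ga_j.$$
For $u\perp g$, the vector $g+\|g\|u/\alpha$ lies in $\mathcal K(g)$ exactly when $a'_j\cdot u\le\tau_j$ for all $j$.

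Call $j$ *near* $g$ if $\tau_j\le\tau_*$. Chernoff bounds show that, outside probability $e^{-d^{1/4}}$,
$$\sup_{0\le t\le\tau_*}\Big|\tfrac1d\#\{j:\tau_j\le t\}-\sqrt{2/\pi}\,t\Big|=o(1).\tag{6}$$

**Lemma 3.** *Let fixed numbers $\tau_j\in[0,\tau_*]$ satisfy (6), and let $a'_j$ be independent standard Gaussians in $\mathbb R^{d-1}$. Put $\mathcal P=\{u:a_j'\cdot u\le\tau_j\ \forall j\}$. For each small $\delta>0$ there is $c>0$ such that, for every unit $e$, with probability at least $1-e^{-cd}$,*
$$\sup_{\mathcal P}\|u\|\le5,\qquad\big|\max_{\mathcal P}u\cdot e-\omega\big|\le\delta.$$

*Proof.* By (6), for $0\le R\le5$,
$$\frac1d\sum_j\mathbb E(RZ_j-\tau_j)_+^2\to\sqrt{\frac2\pi}\int_0^\infty\mathbb E(RZ_1-t)_+^2\,dt=\frac{2R^3}{3\pi}.$$
Gaussian concentration and monotonicity in $R$ show that $d^{-1/2}\|(RZ-\tau)_+\|$ is uniformly within any fixed tolerance of $\sqrt{2R^3/(3\pi)}$, outside probability $e^{-cd}$. In the same sense, the minimum of $d^{-1/2}Z'\cdot u$ over $\|u\|=R$, $u\cdot e=a$ is $-\sqrt{R^2-a^2}$.

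Use (F3) with $\mathcal V=\{\nu\ge0:\|\nu\|\le1\}$, so that $Y=0$ exactly when $\mathcal U$ meets $\mathcal P$. On the sets used below, $Y'/\sqrt d$ is the positive part of a quantity uniformly close to
$$\min_{\mathcal U}\Big[\sqrt{2R^3/(3\pi)}-\sqrt{R^2-a^2}\Big].$$
The function $R^2-2R^3/(3\pi)$ has maximum $\omega^2$ at $R=\pi$ and is negative at $R=5$.

The displayed minimum is therefore positive for $\mathcal U=\{R=5\}\cup\{R\le5,\ a\ge\omega+\delta\}$, so $\mathcal P$ misses this set. It is negative for the convex set $\mathcal U=\{R\le5,\ a\ge\omega-\delta\}$, so $\mathcal P$ meets that set. Since $\mathcal P$ is convex and contains 0, the lemma follows. ∎

**Lemma 4.** *Given $X$ as in Lemma 1, $\|\theta_\mu(g)\|-\|\mu\|\to0$ in probability over $g$. This holds uniformly over $\mu\perp\mathbf1$ with $\|\mu\|=O(1)$ and $\max_{|T|\le k_0}\|\mu_T\|=o(1)$.*

*Proof.* By Markov's inequality, a set $\mathcal G$ of gates of probability at least $3/4$ has at most $k_0/2$ indices with $|x_j\cdot g|\le k_0/(8n)$. Let $R=k_0^{3/2}/(30n)\ge d^{\epsilon/2}$.

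If $g\in\mathcal G$ and $\|g'-g\|\le R$, the two patterns differ in fewer than $k_0$ places. Otherwise Lemma 1(a) would give $4R^2\ge(k_0/2)(k_0/8n)^2$, which is false. Hence
$$\|\theta_\mu(g)-\theta_\mu(g')\|\le4\max_{|T|\le k_0}\|\mu_T\|.$$
Apply Gaussian isoperimetry to the parts of $\mathcal G$ where $\|\theta_\mu\|$ is at least, and at most, its median. Outside probability $e^{-cR^2}$, the norm is within $o(1)$ of the median. It is always $O(\sqrt\alpha)$, so Lemma 1(b) identifies the median as $\|\mu\|+o(1)$. ∎

**Lemma 5.** *Uniformly over the fields $\theta=\theta_\mu$ with unit $\mu\perp\mathbf1$, and over constant unit fields $\theta$,*
$$\mathbb E_g\big(h_g(\theta(g))-\omega\|\theta(g)\|\big)_+=o_P(1).$$
*Also, w.h.p. $\mathcal K(g_i)=\mathbb R_+\,(g_i+\Xi(g_i))$ for all $i\le m$.*

*Proof.* By (6), Lemma 3 and a union bound, w.h.p. every section $\{\xi\perp g_i:g_i+\xi\in\mathcal K(g_i)\}$ has radius at most $6\rho$. Thus $\mathcal K(g_i)\cap g_i^\perp=\{0\}$. Since $-g_i\notin\mathcal K(g_i)$, the second claim follows.

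For the first claim, we use that a small perturbation of $g$ barely changes $\theta(g)$ but renews the cone. Fix $\delta$ and then a large integer $L$. Let $g^l=\sqrt{1-L^{-2}}\,g+\tilde g^l/L$ for independent gates $\tilde g^1,\dots,\tilde g^L$. Condition on these vectors. W.h.p. their norms are $(1+o(1))\sqrt d$ and their pairwise angles tend to a positive constant.

Let $N_l$ contain the indices near $g^l$ and near no other $g^{l'}$. Given $a_j\cdot g^l$, the probability of being near another gate is $O(\tau_*/\alpha)$. So w.h.p. (6) holds within each $N_l$.

Condition also on the sets $N_l$ and on $a_j\cdot g^l$ for $j\in N_l$. The polytopes cut out by the different $N_l$ are now independent. The normals of each have joint density at most $(1-O(\tau_*/\alpha))^{-\tau_*d}=e^{o(d)}$ relative to independent Gaussians.

Fix a unit $\theta$. By Lemma 3, the probability that more than $\delta L$ indices have $h_{g^l}(\theta)>\omega+2\delta$ is at most $2^Le^{-c\delta Ld/2}$, where $c$ depends only on $\delta$. For large $L$, this permits a union bound over a $\delta$-net of size $(3/\delta)^d$. Since $h_g$ is 6-Lipschitz, w.h.p.
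$$\Delta:=\sup_{\|\theta\|=1}\frac1L\sum_l(h_{g^l}(\theta)-\omega)_+=O(\delta),$$
and always $\Delta\le6$.

Each $g^l$ has the law of $g$. The expectation in the lemma is therefore at most
$$\mathbb E[\Delta\|\theta(g)\|\mid X]+8\,\mathbb E[\|\theta(g^1)-\theta(g)\|\mid X].$$
By Cauchy–Schwarz and Lemma 1(b), this is $O(\delta+L^{-1/2})+o_P(1)$ uniformly. Let $L\to\infty$ and then $\delta\to0$. ∎

**Lemma 6.** *Let $\theta=\theta_v$ for a tame $v\perp\mathbf1$ with $\|v\|=1+o_P(1)$, or let $\theta$ be a constant unit field independent of $X$. For a new gate $g$,*
$$\max_{\xi\in\Xi(g)}\xi\cdot\theta(g)\ge(\omega-o_P(1))\rho.$$

*Proof.* Condition on all gates, and let $N$ be the set of indices near $g$. We first construct $e_0\perp g$ with three properties:

- $e_0$ depends on the near points only through $N$;
- $e_0=\theta(g)+o_P(1)$ and $\|e_0\|=1+o_P(1)$;
- w.h.p. $|a_j\cdot e_0|=O(\sqrt{\log n})$ for all $j\notin N$.

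For a constant field, take $e_0=\Pi_g\theta$. Otherwise, recompute $v$ with $z_{kj}$ set to zero for $j\in N$, call the result $v'$, and put
$$e_0=\sum_{j\notin N}v'_jS_{jj}\Pi_gx_j.$$

We check the second property. Since $|N|=\tilde O(d)$, Lemmas 1(a) and 2 show that both $\|v-v'\|$ and the contribution of $N$ to $\theta_v(g)$ are $\tilde O(\alpha^{-1/2})$. Given the near points and all $a_j\cdot g$, the sum $\sum_{j\notin N}(v-v')_jS_{jj}\Pi_gx_j$ has independent centered terms. Its mean square is at most $\|v-v'\|^2$. Also $g\cdot\theta_v(g)=v\cdot|Xg|=O_P(1)$ by Lemma 1(b). Thus $e_0=\theta_v(g)+o_P(1)$, and Lemma 4 gives its norm.

For the third property, write for $j\notin N$
$$e_0=e^{(j)}+\sum_kz_{kj}e^{(j,k)}+v_j'S_{jj}\Pi_gx_j.$$
Here $e^{(j)}$ and $e^{(j,k)}$ do not involve $a_j$. Their norms are $O(1)$, by the column sums of $A_k$ and the bound on $\|e_0\|$. Gaussian tails and $|v_j'|\,\|a_j\|=\tilde O(\alpha^{-1/2})$ give the property.

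Now condition on all $a_j\cdot g$ and on the points outside $N$. Put $e=e_0/\|e_0\|$. Let $u$ be the least-norm maximizer of $u\cdot e$ subject to $\|u\|\le5$ and the near constraints. Lemma 3 gives $u\cdot e=\omega+o_P(1)$.

The law of $u-(u\cdot e)e$ is invariant under rotations of $\{g,e\}^\perp$. Hence w.h.p. $|a_j\cdot u|=O(\sqrt{\log n})<\tau_*$ for all $j\notin N$, so the remaining constraints hold too. Take $\xi=\|g\|u/\alpha$. ∎

## Appendix B. Supporting Lemmas

Each lemma concerns one critic update. Lemma 7 treats $\mathcal C_2$.

**Lemma 7.** *Let $y$ be a function of $X$ and earlier gates, with $\|y\|=O_P(\sqrt n)$. For deterministic $\mu$ with bounded entries, $\mu\cdot(\operatorname{Fit}(y)-My)=o_P(n)$.*

Lemmas 8–10 treat $\mathcal C_1$, and $\Phi$ and $z$ refer to the new gates. The first two compare the class with a circular cone, from inside and from outside. Let $\Pi$ project onto the orthogonal complement of $\mathbf1$ and the columns of $X$.

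**Lemma 8.** *Let $v=\Pi_1(v_0+Az)$ be tame, where $v_0$ uses only earlier gates and $\|v\|=1+o_P(1)$. For bounded deterministic $c$, the vector $z+\sqrt p\,v+c\mathbf1/\sqrt n$ is within $o_P(1)$ of $\mathcal C_1$. So is $c\mathbf1/\sqrt n$.*

**Lemma 9.** *Let $y\perp b$ be tame in earlier gates. For $c=(c_0,c')\in\mathbb R^{1+m}$, put*
$$\mu_c=\Pi B(c_0y+\Phi c'/\sqrt n).$$
*Omitting $\Pi$ changes $\mu_c$ by $o_P(1)\|c\|$. W.h.p. every $f\in\mathcal C_{\rm free}$ has a vector $u$ in the column space of $\Phi$ such that, for all $c$,*
$$|\mu_c\cdot(f-u)|\le\|u\|\big(\sqrt p\,\|\mu_c\|+o_P(1)\|c\|\big).$$
*The error terms are uniform in $c$ and $f$.*

**Lemma 10.** *Let $y$ be tame in earlier gates, and put $y^\circ=y-\bar y\mathbf1$. There is a bounded deterministic $\chi\ge0$ with*
$$\operatorname{Fit}(y)=My+\chi(I-B)z+o_P(1).$$
*The least loss equals $\kappa\,y^{\circ\top}By^\circ+o_P(1)$ over both $\mathcal C_1$ and $\mathcal C_{\rm free}$.*

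## Appendix C. Proof of Theorems 1 and 2

**Proof of Theorem 1.** The matrices $M,\Lambda,P$ have bounded absolute row and column sums, and hence bounded norms. The map Fit is $O(1)$-Lipschitz and positively homogeneous. In particular, $\|Q_t\|=O(\sqrt n)$ for fixed $t$.

For $\mathcal C_2$, Lemma 7 gives
$$\mu\cdot(Q_t-q_t)=\gamma\,\big((M\Lambda P)^\top\mu\big)\cdot(Q_{t-1}-q_{t-1})+o_P(n).$$
The new test vector is deterministic with bounded entries, so induction applies.

For $\mathcal C_1$, induction with Lemma 10 shows that $Q_t/\sqrt n$ is within $o_P(1)$ of a tame vector with deterministic part $q_t/\sqrt n$. Lemma 2 gives the claim.

With uniform weights, $My=py$ up to a constant. For the corrected algorithm, $M\Lambda=\Pi_1$, because $b\cdot B^{-1}\Pi_1y=0$. Since $P\mathbf1=\mathbf1$, formulas (1) and (2) follow. ∎

**Proof of Theorem 2.** Let $\lambda_k^J$ be the deterministic iterates obtained by using $q_J$ as the critic. By Assumption 4, (1) and (2), they are bounded for $k\le K$, uniformly in $d$ and $J$.

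For nearby parameters in a bounded set, bounded scores give $|P_\lambda-P_{\lambda'}|\le O(\|\lambda-\lambda'\|)P_{\lambda'}$ entrywise. The matrix $\Lambda$ is also Lipschitz in $\lambda$. Adding the variational inequalities of two weighted projections onto the same cone gives
$$\|\operatorname{Fit}_w(y)-\operatorname{Fit}_{w'}(y')\|=O\big(\|y-y'\|+\|w-w'\|_\infty\|y'\|\big).$$
Thus $Q_J/\sqrt n$ is locally Lipschitz in $\lambda$, uniformly over features and gates.

Suppose $\lambda_k-\lambda_k^J=o_P(1)$. We may then replace $\lambda_k$ by $\lambda^J_k$ in step $k$, at a cost of $o_P(1)$. Apply Theorem 1 with the components of $n\zeta_\lambda\nabla\log\pi_\lambda$ at $\lambda=\lambda_k^J$ as test vectors. This gives $\lambda_{k+1}-\lambda_{k+1}^J=o_P(1)$.

Finally, truncating the series in (1) or (2) changes each entry by $O(\gamma'^J)$, and $\lambda\mapsto u(\lambda,Q_{\gamma'}^\lambda)$ is locally Lipschitz uniformly in $d$. Hence $\max_{k\le K}\|\lambda_k^J-\bar\lambda_k\|=O_K(\gamma'^J)$. ∎

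## Appendix D. Proof of Supporting Lemmas

### D.1 Proof of Lemma 7

Let $H_1,H_2$ be the orthogonal projectors onto $\mathcal C_2$ for two independent gate sets and the same $X$. We first show that
$$\operatorname{tr}H_a=pn+o_P(n),\qquad\operatorname{tr}(H_1H_2)=p^2n+o_P(n).\tag{7}$$

Let $\psi_a(x)=(\operatorname{sign}(x\cdot g_i))_i\otimes\sqrt d\,x$, using gate set $a$, and let $\Psi_a$ have rows $\psi_a(x_j)$. Its column space agrees with $\mathcal C_2$ once the columns of $X$ are added to both. The two projectors thus differ in rank at most $2d$. In proving (7), we may let $H_a$ project onto the column space of $\Psi_a$.

Since $m=o(d)$, the $2m$ normalized gates are uniformly within $o_P(1)$ of an orthonormal basis of their span. Write $x=a/\|a\|$. Let $s$ list the signs of $a$ in this basis, and obtain $\tilde a$ by resampling the component of $a$ in this span. Then $s$ has independent uniform signs, $\tilde a$ is an independent Gaussian, and $(\psi_1,\psi_2)=s\otimes\tilde a+o_P(\sqrt n)$.

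By conditioning on $s$, a quadratic form of bounded norm in $s\otimes\tilde a$ has variance $O(m^2d+md^2)=o(n^2)$. So for bounded $A$ independent of $x$ given the gates,
$$\psi_a(x)^\top A\,\psi_{a'}(x)=\mathbb 1_{a=a'}\operatorname{tr}A+o_P(n).\tag{8}$$

We now use a standard leave-one-out argument (see Bai and Zhou, 2008). Fix $\delta>0$ and, suppressing $a$, put
$$\Gamma=(\Psi^\top\Psi+n\delta I)^{-1},\qquad R=I-\Psi\Gamma\Psi^\top.$$
Let $\Gamma_j$ be $\Gamma$ with row $j$ of $\Psi$ removed. The Sherman–Morrison formula gives, for $l\ne j$,
$$R_{jj}=\frac1{1+\psi(x_j)^\top\Gamma_j\psi(x_j)},\qquad R_{lj}=-R_{jj}\,\psi(x_l)^\top\Gamma_j\psi(x_j).$$
By (8), $R_{jj}=1/(1+\operatorname{tr}\Gamma)+o_P(1)$. Also $\operatorname{tr}R=n-md+n\delta\operatorname{tr}\Gamma$. Comparing the two yields
$$\operatorname{tr}\Gamma\le\tfrac1{1-p}+o_P(1),\qquad R_{jj}=1-p+O(\delta)+o_P(1).$$
Since $\|\Psi_{-j}\Gamma_j\|\le(n\delta)^{-1/2}$, (8) also gives $\sum_{l\ne j}R_{1,lj}R_{2,lj}=o_P(1)$. Finally, $R-(I-H)$ is positive semidefinite with trace at most $n\delta\operatorname{tr}\Gamma$. Averaging over $j$ and letting $\delta\to0$ proves (7).

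Return to the projectors onto $\mathcal C_2$, and put $E_a=H_a-M$. By (7), $\operatorname{tr}(E_1E_2)=o_P(n)$. The vector $\frac{\sqrt{2\pi}}m\sum_i\sigma(Xg_i)$ lies in $\mathcal C_2$, and its entries have mean 1 and variance $O(1/m)$. Hence $\|E_a\mathbf1\|=o_P(\sqrt n)$.

We claim that $\mu^\top E_1E_2\mu=o_P(n)$. By rounding, we may assume that $\mu$ takes boundedly many values. The features are exchangeable, so we may permute $\mu$ uniformly, independently of $E_1E_2$. The permuted vector can be coupled with a vector of independent draws from its entries so that they differ in $O_P(\sqrt n)$ places. For independent draws, the quadratic form has conditional variance $O(n)$. Its conditional mean is a bounded combination of $\operatorname{tr}(E_1E_2)$ and $\mathbf1^\top E_1E_2\mathbf1$. This proves the claim.

Let $\Sigma=\mathbb E[E_1\mu\mu^\top E_1\mid X]$. Then
$$\mathbb E\|\Sigma\|^2\le\mathbb E\operatorname{tr}\Sigma^2=\mathbb E(\mu^\top E_1E_2\mu)^2=o(n^2).$$
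Given $X$ and $y$, the second moment of $\mu^\top E_1y$ is $y^\top\Sigma y=o_P(n^2)$. ∎

### D.2 Proof of Lemma 8

The vectors $\pm\sum_{i:s_i=\pm1}\sigma(Xg_i)$ lie in $\mathcal C_1$ and point along $\pm\mathbf1$, with relative error $O_P(m^{-1/2})$. Thus every constant vector of norm $O_P(\sqrt\alpha)$ is within $o_P(1)$ of $\mathcal C_1$. It suffices to construct $z+\sqrt p\,v$ up to such a vector.

Fix $L$ and split the gates into $L$ equal blocks, discarding $O(L)$ gates. For a block $I$, let $v_I$ be $v$ with $z$ replaced by the noise vector of the other blocks. By Lemma 2, $\|v_I\|=1+o_P(1)$. The average of the $v_I$ is $v+O_P(1/L)$.

Condition on $X$ and all gates outside $I$. Let $\xi^\pm(g)$ be the least-norm maximizer of $\pm\xi\cdot\theta_{v_I}(g)$ over $\Xi(g)$, and put $Y^\pm=\Pi_1\mathbb E_g[S(g)X\xi^\pm(g)]$. Lemma 5 gives $\|Y^\pm\|\le(\omega+o_P(1))\rho$. Lemma 6 gives $\pm v_I\cdot Y^\pm\ge(\omega-o_P(1))\rho$. Therefore
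$$Y^\pm=\pm\omega\rho\,v_I+o_P(\rho).$$
Also $\xi^\pm(-g)=-\xi^\pm(g)$, so $\mathbb E_g\xi^\pm=0$.

We must also cancel the linear part of the network. Let $\bar g_I=\sum_{i\notin I}s_ig_i$ and $e=\bar g_I/\|\bar g_I\|$. The same argument with constant fields gives $\tilde\xi^\pm(g)\in\Xi(g)$ with mean $\mp\omega\rho e+o_P(\rho)$. For $i\in I$, set
$$\xi_i=(1-t)\xi^{s_i}(g_i)+t\tilde\xi^{s_i}(g_i)\in\Xi(g_i),\qquad t=\frac{\|\bar g_I\|}{(L-1)|I|\omega\rho}=O_P(\alpha^{-1/2}).$$
The resulting element $f\in\mathcal C_1$ satisfies
$$2f=X\sum_is_i(g_i+\xi_i)+\sum_is_i|Xg_i|+\sum_is_iS(g_i)X\xi_i.$$

Within each block, the terms containing $\xi_i$ are conditionally independent and have norm $O(\sqrt\alpha\rho)$. Replacing them by their conditional means costs $O_P(\sqrt{m\alpha}\,\rho)=o_P(\sqrt{mn})$.

By the choice of $t$, the first term is then $o_P(\sqrt{mn})$. Up to constant vectors of norm $O_P(\sqrt{\alpha mn})$, the second is $\varsigma\sqrt{mn}\,z$ and the third is $m\omega\rho\,(v+O_P(1/L)+o_P(1))$. Divide by $\varsigma\sqrt{mn}$, use (4), and let $L\to\infty$. ∎

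### D.3 Proof of Lemma 9

The claim about $\Pi$ follows from Lemma 1(c), $\mathbf1\cdot By=0$ and $\|X^\top By\|=O_P(1)$. By Lemmas 1(d) and 2, all $\mu_c$ with $\|c\|\le1$ then satisfy the hypothesis of Lemma 4. We show that, uniformly over these $c$,
$$\Big(\frac1m\sum_ih_{g_i}(\theta_{\mu_c}(g_i))^2\Big)^{1/2}\le\omega\|\mu_c\|+o_P(1).\tag{9}$$

Fix $\delta$ and $L$, and split the gates into $L$ nearly equal blocks. For each block $I$, (F1) and Lemma 1(b) give
$$\sum_{i\in I}\|\theta_\mu(g_i)\|^2\le(1+o_P(1))\,|I|\,\|\mu\|^2\qquad\text{for all }\mu\perp\mathbf1,\tag{10}$$
since $\alpha\log n=o(|I|)$.

First take $c$ vanishing on $I$, and condition on everything except the gates in $I$. Call $i\in I$ *bad* if
$$\big|\|\theta_{\mu_c}(g_i)\|-\|\mu_c\|\big|>\delta\quad\text{or}\quad h_{g_i}(\theta_{\mu_c}(g_i))>\omega\|\mu_c\|+\delta.$$
These events are independent. By Lemmas 4 and 5, each has probability at most some $\delta_d=o_P(1)$, uniformly in $c$. More than $\delta|I|$ are bad with probability at most $2^{|I|}\delta_d^{\delta|I|}$. This permits a union bound over a $\delta$-net of size $(3/\delta)^{m+1}$.

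At each net point, subtracting the other indices from (10) shows that the bad ones contribute $O(\delta)|I|$ to $\sum\|\theta\|^2$, and hence to $\sum h^2$. So the block version of (9) holds with error $O(\sqrt\delta)$. By (10), it extends from the net to all $c$ vanishing on $I$.

For general $c$, (10) bounds the additional error by $O(\|c_I\|)$. The root mean square of $\|c_I\|$ over blocks is at most $L^{-1/2}$. Letting $\delta\to0$ and $L\to\infty$ proves (9).

By Lemma 5, every $f\in\mathcal C_{\rm free}$ has the form $\sum_i\beta_i\sigma(X(g_i+\xi_i))$ with $\beta_i\in\mathbb R$ and $\xi_i\in\Xi(g_i)$. Put $u=\frac\varsigma2\Phi\beta$. Since $\mu_c$ is orthogonal to constant and linear functions,
$$\mu_c\cdot(f-u)=\tfrac12\sum_i\beta_i\,\xi_i\cdot\theta_{\mu_c}(g_i).$$
Now apply Cauchy–Schwarz, (9), (4) and $\|u\|=(1+o_P(1))\frac\varsigma2\sqrt n\,\|\beta\|$. ∎

### D.4 Proof of Lemma 10

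The $b_j$ are bounded away from 0 and 1, and
$$W(I-B)=\kappa B,\qquad W^{-1}+\kappa^{-1}I=(\kappa B)^{-1}.$$

*Upper bound.* By Lemma 2, we can choose a bounded deterministic $\chi\ge0$ with
$$\chi^2\Big(p-\frac1n\sum_jb_j^2\Big)=\|By^\circ\|^2+o_P(1).$$
Put $e=y^\circ-\chi z$. Lemma 2 gives
$$\|Be\|^2=p\chi^2+o_P(1),\qquad e^\top Be=y^{\circ\top}By^\circ+p\chi^2+o_P(1).$$
The candidate minimizer is
$$f^*=My+\chi(I-B)z=\bar y\mathbf1+\chi z+Be.$$
By Lemma 2, $\sqrt n\,\bar y$ is deterministic up to $o_P(1)$, and $\Pi_1Be=Be+o_P(1)$.

Along subsequences where $\chi$ is bounded below, apply Lemma 8 with $v=\Pi_1Be/(\sqrt p\,\chi)$. Along subsequences where $\chi\to0$, use its statement about constants. In both cases $f^*$ is within $o_P(1)$ of $\mathcal C_1$. Since $y-f^*=(I-B)e$, its loss is
$$\kappa\,e^\top B(I-B)e=\kappa\,y^{\circ\top}By^\circ+o_P(1).$$

*Lower bound.* Let $f$ minimize the loss over $\mathcal C_{\rm free}$, so that $\|f\|=O_P(1)$. Take $u$ from Lemma 9 applied to $y^\circ$. Lemma 1(c) gives $u^\top Bu=(p+o_P(1))\|u\|^2$. Lemma 1(b) gives $\|\Phi^\top By^\circ\|^2=O_P(m)$, so $u^\top By^\circ=o_P(1)\|u\|$.

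Using Lemma 9 with $\mu=\Pi Bu$,
$$\|u\|\|f\|\ge\mu\cdot f\ge\Big(p\big(1-\max_j\sqrt{b_j}\big)-o_P(1)\Big)\|u\|^2.$$
Hence $\|u\|=O_P(1)$.

Now use Lemma 9 with $\mu=\kappa\Pi B(y^\circ-u)$, together with $2\sqrt p\,\|u\|\|\mu\|\le\kappa p\|u\|^2+\|\mu\|^2/\kappa$:
$$\begin{aligned}
\|y-f\|_W^2&\ge2\mu\cdot(y-f)-\mu^\top W^{-1}\mu\\
&\ge2\mu\cdot(y^\circ-u)-\mu^\top(\kappa B)^{-1}\mu-\kappa p\|u\|^2-o_P(1)\\
&=\kappa(y^\circ-u)^\top B(y^\circ-u)-\kappa p\|u\|^2-o_P(1)\\
&=\kappa\,y^{\circ\top}By^\circ-o_P(1).
\end{aligned}$$
The two bounds match, which proves the statement about the loss.

Finally, convexity gives, for every $f\in\mathcal C_1$,
$$\|f-\operatorname{Fit}(y)\|_W^2\le\|y-f\|_W^2-\|y-\operatorname{Fit}(y)\|_W^2.$$
Taking $f$ to be the point of $\mathcal C_1$ nearest to $f^*$ shows that $\operatorname{Fit}(y)=f^*+o_P(1)$. ∎
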